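# Simplicity and Likelihood: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa and Schmeidler showed that if rankings of theories given databases satisfy order, re-grouping, Archimedean, diversity, and solvability conditions, then they are represented by a score that is additive in the observations, plus a constant for each theory. Their proof uses eleven lemmas and an earlier representation theorem. This paper gives a short, self-contained proof of the same result, including uniqueness, for arbitrary sets of theories and observations. Measuring databases from a tie reduces the comparison of two theories to Hölder's theorem, whose proof is included. One observation about signs and linear independence then puts all theories on a common scale.

## 1 Introduction

Many rules for choosing among theories add two terms, one for the fit of a theory to the data and one for its simplicity. Gilboa and Schmeidler (2007, published in 2010) derived this form from conditions on ordinal rankings. In their model each database $I$ induces a plausibility ranking of theories, and $I(x)$ counts the occurrences of observation $x$. They impose three axioms (order, re-grouping, and an Archimedean axiom) and two richness conditions (diversity and solvability). They conclude that theories are ranked by

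$$U_a(I)=w(a)+\sum_{x}I(x)v(a,x), \tag{1}$$

with $v$ and $w$ essentially unique. The sum can be read as the log-likelihood of theory $a$, and $-w(a)$ as its complexity.

Their proof begins by separating the two terms. It introduces auxiliary rankings that reflect fit alone, and shows in ten lemmas that these satisfy the hypotheses of the representation theorem of Gilboa and Schmeidler (2003). That theorem supplies $v$. Only then is solvability used, in two further steps that produce $w$.

The present paper uses solvability first and keeps the two terms together. Solvability provides arbitrarily large databases at which any two or three given theories are tied. Such a database can serve as an origin from which observations may be subtracted as well as added. This has two consequences. First, the comparison of two theories becomes an Archimedean ordering of a group, and is therefore represented by an affine function. Second, affine functions that vanish at these ties are linearly independent exactly when they display every pattern of strict signs. Transitivity forbids a pattern, and so yields a linear relation. Diversity supplies patterns, and so yields independence. Both existence and uniqueness in (1) follow by comparing coefficients.

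Several ingredients come from earlier work. The passage from pairs to triples to quadruples is that of Gilboa and Schmeidler (2003), as is the idea of getting linear relations from transitivity and independence from diversity. Young (1975) extended voting rules to negative numbers of voters by adding tied profiles, and Pivato (2013) used ordered abelian groups to represent such rules. The measurement of an Archimedean group goes back to Hölder (1901). Related representation results under other hypotheses appear in Azrieli (2011), O'Callaghan (2021), and Perea (2025), the last two of which are concerned with relaxing or replacing diversity. The contribution here is to show that, in the presence of solvability, these ideas combine into an argument that needs neither the reduction to the 2003 theorem nor that theorem itself.

Section 2 recalls the model and states the theorem. Section 3 compares the two proofs. The complete proof is in the appendix.

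## 2 Model and Result

Let $\mathbb X$ be a set of *observations* and $\mathbb A$ a set of *theories*. Either may be infinite. A *database* is a finitely supported function $I:\mathbb X\to\mathbb Z_+$, and $\mathbb D$ denotes the set of databases. Sums and inequalities are pointwise. Each $I\in\mathbb D$ comes with a relation $\succsim_I$ on $\mathbb A$, whose strict and symmetric parts are $\succ_I$ and $\sim_I$.

The five conditions are those of Gilboa and Schmeidler (2007).

**A1 Order:** Each $\succsim_I$ is complete and transitive.

**A2 Re-Grouping:** If $I+J=K+L$ in $\mathbb D$, no theories $a,b$ satisfy all of $a\succsim_I b$, $a\succsim_J b$, $b\succsim_K a$, and $b\succ_L a$.

**A3 Archimedean Axiom:** If $I,J,K\in\mathbb D$, $b\succ_J a$, and $a\succsim_{J+I}b$, then $a\succ_{K+lI}b$ for some natural number $l$.

**A4 Diversity:** Given $J\in\mathbb D$, every strict ordering of four or fewer distinct theories agrees with $\succ_I$ for some database $I\ge J$.

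**A5 Solvability:** Given $J\in\mathbb D$ and theories $a,b,c$, not necessarily distinct, some database $I\ge J$ has $a\sim_I b\sim_I c$.

**Theorem 1 (Gilboa and Schmeidler)** *Under A1–A5 there are $v:\mathbb A\times\mathbb X\to\mathbb R$ and $w:\mathbb A\to\mathbb R$ such that, for all $I\in\mathbb D$ and $a,b\in\mathbb A$,*

$$a\succsim_I b\quad\text{iff}\quad w(a)+\sum_{x\in\mathbb X}I(x)v(a,x)\ \ge\ w(b)+\sum_{x\in\mathbb X}I(x)v(b,x). \tag{$*$}$$

*Moreover, if $(v,w)$ satisfies $(*)$, then $(u,y)$ does so if and only if $u=\lambda v+\beta$ and $y=\lambda w+\delta$, where $\lambda>0$, $\delta\in\mathbb R$, and $\beta(a,x)$ does not depend on $a$.*

## 3 Discussion

### 3.1 The Axioms

Re-grouping and the Archimedean axiom enter the proof only in the study of a single pair of theories. Transitivity and three-way ties are each used once, to obtain a linear relation for a triple. Diversity is used only with $J=0$: it is enough that each ordering occur at some database.

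The argument depends on ties being arbitrarily large. For example, the function $I\mapsto I(x)$ is nonzero and vanishes at the empty database, but it is never negative. A single zero therefore does not ensure the correspondence between independence and sign patterns. In particular, no new proof is claimed for the 2003 theorem, which does not assume solvability.

### 3.2 The Original Proof

The comparison here is with the 2007 version of the argument. Three of its parts are no longer needed.

The first is the auxiliary family of rankings of theories, along with the verification that it is transitive and satisfies combination, Archimedean, and diversity axioms. Below, the consequences of A2 are read off three identities, and A3 is applied once.

The second is the 2003 theorem. Its proof uses separating hyperplanes to represent pairs, and an induction over the alternatives to make the scales agree. Here pairs are represented by counting multiples of a unit, and every theory is scaled directly against two fixed theories. Infinite sets of theories or observations need no separate treatment.

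The third is the construction of $w$. Since the functions are affine from the outset, $w$ is their value at the empty database.

## 4 Appendix: Proofs

Let $\mathbb G$ be the group of finitely supported functions $\mathbb X\to\mathbb Z$. A function $f:\mathbb D\to\mathbb R$ is *affine* if $f(I)=c+\varphi(I)$ for a constant $c$ and an additive map $\varphi:\mathbb G\to\mathbb R$. Equivalently, $f(I)=c+\sum_x I(x)c_x$. The coefficients are determined by the values of $f$ at the databases with at most one observation.

A set of databases is *cofinal* if every database lies weakly below one of its members. Given finitely many $g\in\mathbb G$, a cofinal set has a member $T$ for which all the $T+g$ are databases.

### 4.1 Two basic results

The first result adapts to databases a familiar fact about linear functionals. Say that $f_1,\dots,f_k$ *take all signs* if the range of $(f_1,\dots,f_k)$ meets each of the $2^k$ open orthants of $\mathbb R^k$.

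**Lemma 1:** Affine functions $f_1,\dots,f_k$ that take all signs are linearly independent. The converse holds if their set of common zeros is cofinal.

**Proof:** Suppose that they take all signs and that $\sum_i c_if_i=0$. Choose $I$ with $f_i(I)\neq0$ and $c_if_i(I)\ge0$ for all $i$. Evaluating at $I$ shows that every $c_i$ is zero.

For the converse, write $f=(f_1,\dots,f_k)$, and let $\varphi:\mathbb G\to\mathbb R^k$ be its additive part. For any common zero $T$ we have $f(I)=\varphi(I-T)$. By independence the vectors $f(I)$ span $\mathbb R^k$, so the group $\varphi(\mathbb G)$ contains a basis of $\mathbb R^k$. Rounding coordinates in that basis shows that every point of $\mathbb R^k$ lies within a fixed distance of $\varphi(\mathbb G)$. An open orthant contains arbitrarily large balls, and hence contains some $\varphi(g)$. Choose a common zero $T$ with $T+g\in\mathbb D$. Then $f(T+g)=\varphi(g)$ lies in that orthant. $\square$

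The second result is Hölder's theorem. The proof is a standard one, using the doubling limit of Hyers (1941).

**Lemma 2:** Suppose that $s:\mathbb G\to\{-1,0,1\}$ satisfies, for all $g,h\in\mathbb G$:

(i) $s(-g)=-s(g)$;

(ii) if $s(g)\ge0$ and $s(h)\ge0$, then $s(g+h)\ge0$;

(iii) if $s(g)=1$, then $s(h+lg)\ge0$ for some integer $l\ge0$.

Then $s$ is the sign of an additive map $\varphi:\mathbb G\to\mathbb R$.

**Proof:** If $s=0$, take $\varphi=0$. Otherwise fix $e$ with $s(e)=1$. Write $h\trianglelefteq g$ for $s(g-h)\ge0$. By (i) and (ii) this relation is complete, transitive, and invariant under translation. The multiples $me$, $m\in\mathbb Z$, increase strictly with $m$, and by (iii) every $g$ lies between two of them. So there is a unique integer $[g]$ with

$$[g]\,e\ \trianglelefteq\ g\ \vartriangleleft\ ([g]+1)\,e .$$

Adding these inequalities for $g$ and $h$ gives

$$0\le[g+h]-[g]-[h]\le1. \tag{2}$$

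Hence the sequence $2^{-n}[2^ng]$ changes by at most $2^{-n-1}$ from $n$ to $n+1$, and has a limit $\varphi(g)$. By (2), $\varphi$ is additive. Also $\varphi(e)=1$, and $s(g)\ge0$ implies $\varphi(g)\ge0$. If $s(g)=1$, then (iii) gives $s(lg-e)\ge0$ for some $l\ge 0$, so $l\varphi(g)\ge1$ and $\varphi(g)>0$. Applying the last two implications to $-g$ as well shows that $\varphi(g)$ has sign $s(g)$. $\square$

### 4.2 Proof of Theorem 1

The theorem is immediate if there is at most one theory, so assume that there are at least two.

Say that an affine function $f$ *represents* $(a,b)$ if $f(I)$ is positive, zero, or negative according as $a\succ_I b$, $a\sim_I b$, or $b\succ_I a$. Its positive multiples then represent $(a,b)$ too, and $-f$ represents $(b,a)$.

We seek affine functions $U_a$ such that $U_a-U_b$ represents $(a,b)$ for all $a\ne b$. Step 1 represents each pair separately. Step 2 finds the linear relations among these representations, Step 3 uses them to construct the $U_a$, and Step 4 proves uniqueness.

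#### 4.2.1 Step 1: Pairs of theories

**Lemma 3:** Every pair $(a,b)$ of distinct theories is represented by an affine function.

**Proof:** Let $r(I)$ be $1$, $0$, or $-1$ according as $a\succ_I b$, $a\sim_I b$, or $b\succ_I a$. Call a database $T$ a *tie* if $r(T)=0$. Ties are cofinal by A5. Axiom A2 says that

$$I+J=K+L,\quad r(I)\ge0,\quad r(J)\ge0,\quad r(K)\le0\quad\Longrightarrow\quad r(L)\ge0. \tag{3}$$

Exchanging $a$ and $b$ shows that (3) also holds for $-r$.

For $g\in\mathbb G$ define

$$s(g)=r(T+g),\qquad\text{where $T$ is any tie with } T+g\in\mathbb D .$$

If $T'$ is another such tie, apply (3), for $r$ and for $-r$, to

$$(T+g)+T'=T+(T'+g).$$

It shows that $r(T+g)\ge0$ implies $r(T'+g)\ge0$, and likewise for $\le$. The roles of $T$ and $T'$ can be exchanged, so $s$ is well defined.

We check the conditions of Lemma 2. In each case $T$ is a tie large enough that all the translates of $T$ used are databases.

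(i) Apply (3), for $r$ and for $-r$, to

$$T+T=(T+g)+(T-g).$$

It shows that $s(g)\le0$ implies $s(-g)\ge0$, and that $s(g)\ge0$ implies $s(-g)\le0$. Replacing $g$ by $-g$ gives the converses.

(ii) Apply (3) to

$$(T+g)+(T+h)=T+(T+g+h).$$

(iii) Let $s(g)=1$. Put $J=T-g$ and $K=T+h$. Choose a tie $T'\ge J$, and put $I=T'-J\in\mathbb D$. Then $r(J)=-1$ by (i), and $r(J+I)=0$. By A3 there is an $l$ with

$$s(h+lI)=r(K+lI)=1.$$

Moreover $g-I=T-T'$, so using the tie $T'$ we get $s(g-I)=r(T)=0$. Adding $l$ copies of $g-I$ to $h+lI$ gives $s(h+lg)\ge0$, by (ii).

Thus $s$ is the sign of an additive map $\varphi$. Fix a tie $T$. The affine function $I\mapsto\varphi(I)-\varphi(T)$ has sign $s(I-T)=r(I)$. $\square$

#### 4.2.2 Step 2: Linear relations

From now on, $f_{ab}$ denotes any affine function that represents $(a,b)$.

**Lemma 4:**

(i) If $o,a_1,\dots,a_k$ are distinct and $k\le3$, then $f_{a_1o},\dots,f_{a_ko}$ are linearly independent.

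(ii) If $a,b,c$ are distinct, then $f_{ac}=\lambda f_{ab}+\mu f_{bc}$ for some $\lambda,\mu>0$.

**Proof:** (i) By A4, any subset of the $a_i$ can be ranked strictly above $o$ with the rest strictly below. So the functions take all signs, and Lemma 1 applies.

(ii) The common zeros of $f_{ab},f_{bc},f_{ac}$ are cofinal by A5. By transitivity these functions never have the signs $(+,+,-)$, so by Lemma 1 they are linearly dependent. The first two are independent by (i), since $-f_{bc}$ represents $(c,b)$. Hence $f_{ac}=\lambda f_{ab}+\mu f_{bc}$ for some real $\lambda,\mu$.

Evaluate this identity at three databases supplied by A4. The ranking $a\succ c\succ b$ excludes $\lambda\le0\le\mu$. The ranking $c\succ a\succ b$ excludes $\mu\le0\le\lambda$. The ranking $a\succ b\succ c$ excludes $\lambda,\mu\le0$. So both coefficients are positive. $\square$

#### 4.2.3 Step 3: All theories

Fix distinct theories $o$ and $p$, and set $U_o=0$ and $U_p=f_{po}$. For each other theory $a$, use Lemma 4(ii) to write $U_p=\lambda f_{pa}+\mu f_{ao}$ with $\lambda,\mu>0$, and set

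$$U_a=\mu f_{ao}.$$

Then $U_a-U_o$ represents $(a,o)$, and $U_p-U_a=\lambda f_{pa}$ represents $(p,a)$. This settles every pair that contains $o$ or $p$.

Now let $a,b$ be distinct theories outside $\{o,p\}$. Applying Lemma 4(ii) to $(a,o,b)$ and to $(a,p,b)$ gives

$$f_{ab}=\lambda U_a-\mu U_b=\lambda'(U_a-U_p)+\mu'(U_p-U_b)$$

for some positive $\lambda,\mu,\lambda',\mu'$. By Lemma 4(i), the functions $U_a,U_b,U_p$ are linearly independent. Comparing coefficients of $U_p$ yields $\lambda'=\mu'$. Hence $U_a-U_b=f_{ab}/\lambda'$ represents $(a,b)$.

Writing each affine function $U_a$ in the form (1) proves $(*)$.

#### 4.2.4 Step 4: Uniqueness

Two affine functions that represent the same pair of distinct theories have a cofinal set of common zeros, and never have opposite signs. By Lemma 1 they are linearly dependent. By A4 they are both positive at some database, so each is a positive multiple of the other.

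Let $(u,y)$ satisfy $(*)$, and put

$$V_a(I)=y(a)+\sum_x I(x)u(a,x).$$

By the preceding paragraph, for each $a\ne o$ there is $\lambda_a>0$ with $V_a-V_o=\lambda_aU_a$. For $a\notin\{o,p\}$ there is likewise $\kappa>0$ with

$$\lambda_aU_a-\lambda_pU_p=V_a-V_p=\kappa(U_a-U_p).$$

Since $U_a$ and $U_p$ are independent, $\lambda_a=\kappa=\lambda_p$. Thus, with $\lambda=\lambda_p$,

$$V_a=\lambda U_a+V_o\qquad\text{for every } a\in\mathbb A .$$

Comparing coefficients gives $u=\lambda v+\beta$ and $y=\lambda w+\delta$, where $(v,w)$ is the pair from Step 3, $\beta(a,x)=u(o,x)$, and $\delta=y(o)$. Transformations of this form make up a group, so any two pairs satisfying $(*)$ are related by one of them.

Conversely, such a transformation multiplies every difference of scores by $\lambda>0$, and therefore preserves $(*)$. $\square$
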